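\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathcal{HS}}
\newcommand{\KCMD}{\mathrm{KCMD}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cd}{\xrightarrow{\mathcal{D}}}
\newcommand{\cp}{\xrightarrow{\mathbb{P}}}

\title{A short proof of the limit theorem for a kernel-based covariate significance test in nonparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
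Covariate significance tests decide whether a group of regressors can be dropped from a nonparametric model. Diz-Castro, Febrero-Bande and Gonz\'alez-Manteiga (2025) introduced such a test for Hilbert space-valued data, based on a fourth order U-statistic that depends on a bandwidth. Their main theorem gives the rate of consistency of this statistic and its null limit in each bandwidth regime. In this note we give a short, self-contained proof of that theorem. We write the statistic as an average, over all the ways of halving the sample, of inner products of two second order U-statistics. One variance formula and the Cauchy--Schwarz inequality then yield an expansion from which every part of the theorem can be read. The original smoothness condition on the conditional kernel mean of the covariates is not needed. The same expansion recovers the known behavior under local alternatives and gives a Gaussian limit under fixed ones.
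\end{abstract}

\section{Introduction}
\label{Sec1}

Each covariate added to a nonparametric regression model makes it harder to estimate, and the price is highest when the covariate is a curve. It is therefore useful to check, before fitting a model, which covariates affect the mean of the response. Consider a response $Y$ in a separable Hilbert space $\mathcal{Y}$ and covariates $Z=(X,W)$, where $X\in\R^d$ has density $f$ and $W$ lies in another separable Hilbert space. Writing $m(X)=\E[Y|X]$, the problem is to test
\begin{equation}\label{1.1}\tag{1.1}
\mathcal{H}_0:\ \E[Y|Z]=m(X)\ \text{a.s.}\qquad\text{vs.}\qquad \mathcal{H}_1:\ \Pb(\E[Y|Z]\neq m(X))>0.
\end{equation}

For Euclidean data there are two classical families of tests. Those of \cite{Fan1996} and \cite{Lavergne2000} smooth over all the covariates. Those of \cite{Chen1999} and \cite{Delgado2001} smooth over $X$ alone and integrate the density-weighted residuals against a class of functions, which allows them to detect alternatives at distance $n^{-1/2}$ from the null. \cite{Diz2025} carried the second approach to functional data by means of the conditional mean dependence measures of \cite{Shao2014}, \cite{Lee2020} and \cite{Lai2021}. Later proposals, such as those in \cite{Song2026} and \cite{Escanciano2026}, rely on different statistics.

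The main result of \cite{Diz2025}, their Theorem 1, describes the asymptotic behavior of their statistic $U_n$, and the only proof we know of is the original one. It first studies the associated V-statistic and then removes the terms with repeated indices. These terms are not negligible, so their limit has to be computed. Along with the result on local alternatives, this takes the eight estimates of their Lemma 1, two more from their Lemma 2, the seven parts of their Proposition 2 and the comparison in their Proposition 3. General theory for sample size-dependent kernels does not remove this work. The limit theorem of \cite{Barthel2026} takes the behavior of the Hoeffding projections, here those of a fourth order kernel, as a hypothesis. The bounds of \cite{Chakraborty2026} concern the norm of a Hilbert space-valued U-statistic, which corresponds to the V-statistic.

Our contribution is a proof in which the V-statistic never appears. It rests on three observations. First, $U_n$ is an average of inner products of two half-sample statistics, so it is enough to linearize each half in $L^2$. Second, this linearization uses only the continuity of translations in $L^2$, and no derivatives. Third, the whole bias is obtained from the usual kernel smoothing bias of $f$ and of the product $fm$, so no Taylor series have to be multiplied. We obtain the complete theorem with one assumption fewer.

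The individual tools are known. The variance formula is due to \cite{Hoeffding1948}, and its use for kernels with second moment $o(n)$ follows Lemma 3.1 of \cite{Powell1989}. Bounding a U-statistic by writing it as an average of simpler statistics goes back to \cite{Hoeffding1963}. The inner product attached to a single split is a cross statistic in the sense of \cite{Kim2024} and \cite{Shekhar2023}. Controlling a linear term by an $L^2$ convolution error is familiar from the estimation of $\int f^2$ (see e.g. \citealp{Gine2008}). From \cite{Diz2025} we keep the symmetric Hilbert space-valued kernel and the separate treatment of interior and boundary points in the bias.

Section \ref{Sec2} defines the statistic and gives its representation through sample splits. Section \ref{Sec3} states the assumptions and the results, and Section \ref{Sec4} concludes. All the results are proved in the supplementary material that follows the references.

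\section{Theoretical background}
\label{Sec2}

\subsection{The KCMD and its estimator}

Let $c$ be a bounded, continuous, positive definite kernel on the space where $Z$ takes values, and let $\mathcal{C}$ be its reproducing kernel Hilbert space. The tensor product $\HS=\mathcal{C}\otimes\mathcal{Y}$ is a separable Hilbert space in which $\langle\zeta\otimes y,\zeta'\otimes y'\rangle=\langle\zeta,\zeta'\rangle\langle y,y'\rangle$. We write
$$\phi=c(Z,\cdot)\qquad\text{and}\qquad b=b(X,\cdot)=\E[\phi|X],$$
and primes on random variables indicate an independent copy. The \emph{kernel-based conditional mean dependence} of an integrable $\mathcal{Y}$-valued variable $V$ on $Z$ is
$$\KCMD(V|Z)=\E[c(Z,Z')\langle V,V'\rangle]=\|\E[\phi\otimes V]\|^2.$$

Take an i.i.d. sample $\{(Z_i,Y_i)\}_{i=1}^n$ with $n\ge4$, an even smoothing kernel $K$ and a bandwidth $h$, and put $K_h(x)=h^{-d}K(x/h)$. The estimator of $\KCMD(f(X)(Y-m(X))|Z)$ proposed in \cite{Diz2025} is
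$$U_n=\frac{(n-4)!}{n!}\sum_{i,j,k,l\text{ distinct}}c(Z_i,Z_j)\,K_h(X_i-X_k)K_h(X_j-X_l)\,\langle Y_i-Y_k,Y_j-Y_l\rangle.$$
Symmetrizing in $(i,k)$ and in $(j,l)$ gives their equivalent expression
\begin{equation}\label{2.1}\tag{2.1}
U_n=\frac{(n-4)!}{n!}\sum_{i,j,k,l\text{ distinct}}\langle\psi_{ik},\psi_{jl}\rangle,
\end{equation}
where, with the dependence on $n$ left implicit,
\begin{equation}\label{2.2}\tag{2.2}
\psi_{ik}=\tfrac12K_h(X_i-X_k)\,(\phi_i-\phi_k)\otimes(Y_i-Y_k).
\end{equation}

\subsection{The estimator as an average over sample splits}

A \emph{split} is a partition $(I,J)$ of $\{1,\ldots,n\}$ with $|I|=\lfloor n/2\rfloor$. Let $T_I$ be the mean of $\psi_{ik}$ over the pairs of distinct indices in $I$, and define $T_J$ in the same way. Then
\begin{equation}\label{2.3}\tag{2.3}
U_n=\binom{n}{\lfloor n/2\rfloor}^{-1}\sum_{\text{splits }(I,J)}\langle T_I,T_J\rangle.
\end{equation}
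Indeed, the right hand side is a convex combination of the terms $\langle\psi_{ik},\psi_{jl}\rangle$ with four distinct indices. Its weights do not change when the sample is relabelled, so they are all equal. Identity (\ref{2.3}) is only a device for the proof: the statistic itself is unchanged.

\section{Asymptotic behavior of the estimator}
\label{Sec3}

Setting $\tilde g(Z)=\E[Y|Z]-m(X)$, we can write
\begin{equation}\label{3.1}\tag{3.1}
Y=m(X)+\tilde g(Z)+\mathcal{E},\qquad \E[\tilde g(Z)|X]=0,\quad \E[\mathcal{E}|Z]=0,
\end{equation}
and the null hypothesis in (\ref{1.1}) becomes $\tilde g(Z)=0$ a.s. Local alternatives keep the law of $(Z,\mathcal{E})$ fixed and shrink a nonzero $\tilde g(Z)$:
\begin{equation}\label{3.2}\tag{3.2}
\mathcal{H}_{1n}:\quad Y=m(X)+n^{-\gamma}\tilde g(Z)+\mathcal{E},\qquad\gamma>0.
\end{equation}

\subsection{Assumptions}
\label{Sec3.1}

The assumptions below are those of \cite{Diz2025}, with the original labels. The first three concern the choices made by the user.
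\begin{itemize}
\item[(A1)] $K(x)=\prod_{l=1}^dK^u(x^l)$, where $K^u$ is bounded, even and zero outside $[-1,1]$. For an integer $\nu\ge2$, $\int K^u(t)t^jdt=\ind{j=0}$ whenever $0\le j<\nu$.
\item[(A2)] The bandwidths are nonrandom, with $h\to0$ and $nh^d\to\infty$.
\item[(A3)] The kernel $c$ is continuous, bounded by $1$ and characteristic; that is, $P\mapsto\int c(z,\cdot)dP(z)$ is injective on probability measures.
\end{itemize}
The remaining ones concern the model. Let $\Omega$ and $\Gamma$ be the interior and the boundary of the support of $X$, and set $f$ and $m$ equal to zero outside that support.
\begin{itemize}
\item[(T1)] $\|m(X)\|$ and $\|\mathcal{E}\|$ have finite fourth moments, and $\|\tilde g(Z)\|$ has a finite second moment.
\item[(T2)] Each $a\in\{f,m\}$ has continuous Fr\'echet derivatives $D^ja$ on $\Omega$ for $j\le\nu+1$. For some $h_1>0$, $\E[R_a(X)^4]<\infty$, where
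$$R_a(x)=\sum_{j=1}^{\nu}\|D^ja(x)\|+\sup_{y\in\Omega,\ \|y-x\|\le h_1}\|D^{\nu+1}a(y)\|.$$
\item[(T4)] If $\Gamma\neq\emptyset$, then $\sup\{f(x):\dist(x,\Gamma)\le\epsilon\}=O(\epsilon^\nu)$ as $\epsilon\to0$ and, for some $h_3>0$, $\E[R_\Gamma(X)^2]<\infty$, where
$$R_\Gamma(x)=\ind{\dist(x,\Gamma)\le h_3}\sup_{\|y-x\|\le h_3}\|m(y)\|.$$
\item[(T5)] $\|f\|_\infty<\infty$.
\end{itemize}
The original (T2) is written in terms of partial derivatives. This makes no difference, because $\|D^ja\|$ is comparable to the sum of the norms of the partial derivatives of order $j$.

The original list also contains a condition (T3), which asks $b(x,z')$ to be continuously differentiable in $x$, with a moment bound on its gradient. We do not assume it. Thus the conditional law of $W$ may jump with $X$, as it does for a treatment that is only offered above a threshold.

\subsection{Null hypothesis and fixed alternatives}

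Let $k_\nu=\int K^u(t)t^\nu dt$ and $\partial_l=\partial/\partial x^l$. The smoothing bias is described by the functions
$$L(x)=\E[K_h(x-X')(m(x)-m(X'))],\qquad B(x)=k_\nu\sum_{l=1}^d\sum_{j=1}^{\nu}\frac{\partial_l^jm(x)\,\partial_l^{\nu-j}f(x)}{j!\,(\nu-j)!},\qquad x\in\Omega.$$
We also define $\beta=\E[\phi\otimes B(X)]$, $\theta=\E[\phi\otimes f(X)\tilde g(Z)]$ and
\begin{align*}
\mu_{Bn}&=\KCMD(L(X)|Z),\\
\sigma_B^2&=\Var\Big(\E\big[(c(Z,Z')-b(X,Z'))\,\langle f(X)\mathcal{E},B(X')\rangle\,\big|\,Z,\mathcal{E}\big]\Big).
\end{align*}
Finally, $N_{\HS}$ is a centered Gaussian element of $\HS$ whose covariance operator is that of $(\phi-b)\otimes f(X)\mathcal{E}$. Gaussian laws are allowed to be degenerate. The following is Theorem 1 of \cite{Diz2025}, without (T3).

\begin{Theorem}\label{Th1}
Let model (\ref{3.1}) satisfy the assumptions of Section \ref{Sec3.1}. Then:
\begin{enumerate}
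\item[(1)] $U_n=\KCMD(f(X)(Y-m(X))|Z)+O(h^\nu)+O_{\Pb}(n^{-1/2})$.
\item[(2)] If $\mathcal{H}_0$ holds and $nh^{2\nu}\to\infty$,
$$\frac{\sqrt n}{h^\nu}(U_n-\mu_{Bn})\cd N(0,4\sigma_B^2).$$
Here $\mu_{Bn}=O(h^{2\nu})$, and $h^{-\nu}L(x)\to-B(x)$ for every $x\in\Omega$.
\item[(3)] If $\mathcal{H}_0$ holds and $nh^{2\nu}\to M\in[0,\infty)$,
$$nU_n\cd\|\sqrt M\beta+N_{\HS}\|^2-\E\|N_{\HS}\|^2.$$
\end{enumerate}
\end{Theorem}

\begin{remark}
The original statement identifies $B$ with $\lim h^{-\nu}L$, whereas its explicit formula and its proof use the opposite sign, as we do. Neither limit law in Theorem \ref{Th1} depends on this sign.
\end{remark}

No limit law under $\mathcal{H}_1$ is given in \cite{Diz2025}. Our argument provides one, in terms of the variable
\begin{equation}\label{3.3}\tag{3.3}
S=f(X)\big\{(\phi-b)\otimes(Y-m(X))+\E[\phi\otimes\tilde g(Z)|X]\big\}-2\theta,
\end{equation}
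which reduces to $(\phi-b)\otimes f(X)\mathcal{E}$ under $\mathcal{H}_0$.

\begin{cor}\label{Cor1}
In the setting of Theorem \ref{Th1}, suppose that $\mathcal{H}_1$ holds. Then $U_n\cp\|\theta\|^2>0$ and
$$\sqrt n\,(U_n-\E[U_n])\cd N\big(0,4\Var\langle\theta,S\rangle\big).$$
\end{cor}

\subsection{Local alternatives}

Since $\psi_{ik}$ is linear in the response, local alternatives require no further estimates. The next result covers all the cases of Theorem 2 of \cite{Diz2025}, again without (T3).

\begin{Theorem}\label{Th2}
Let model (\ref{3.2}) satisfy the assumptions of Section \ref{Sec3.1}. Put $\mu_1=-2\langle\beta,\theta\rangle$ and $\tilde U_n=\sqrt n(U_n-\mu_{Bn})/h^\nu$.
\begin{enumerate}
\item[(1)] Suppose that $nh^{2\nu}\to\infty$.
\begin{itemize}
\item For $\gamma\ge1/2$, $\tilde U_n\cd N(\ind{\gamma=1/2}\mu_1,4\sigma_B^2)$.
\item For $\gamma<1/2$ and $n^\gamma h^\nu\to0$, $\tilde U_n\cp\infty$.
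\item For $\gamma<1/2$ and $n^\gamma h^\nu\to\tilde M^{1/2}\in(0,\infty]$, $\tilde U_n=n^{1/2-\gamma}\big(\mu_1+\tilde M^{-1/2}\|\theta\|^2+o_{\Pb}(1)\big)$.
\end{itemize}
\item[(2)] Suppose that $nh^{2\nu}\to M\in[0,\infty)$.
\begin{itemize}
\item For $\gamma\ge1/2$, $nU_n\cd\|\sqrt M\beta-\ind{\gamma=1/2}\theta+N_{\HS}\|^2-\E\|N_{\HS}\|^2$.
\item For $\gamma<1/2$, $nU_n\cp\infty$.
\end{itemize}
\end{enumerate}
\end{Theorem}

The normalization of $\tilde M$ is the one used in the original proof; the original statement omits the square root in the limit of $n^\gamma h^\nu$.

\section{Conclusions and further research}
\label{Sec4}

The behavior of $U_n$ under the null hypothesis and under fixed and local alternatives follows from a single expansion, Proposition \ref{Pr2} below. As far as the model is concerned, this expansion needs only a bounded density and a square integrable response. Smoothness and fourth moments serve only to expand the deterministic vector $\E[\psi_{12}]$. The centering $\E\|N_{\HS}\|^2$, which originally came from the terms with repeated indices, arises here as the limit of a sample variance.

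We have not revisited the bootstrap calibration in Theorems 3 and 4 of \cite{Diz2025}, which takes the results above as an input. Proposition \ref{Pr2} does not use the particular form of $\psi_{ik}$, so it may be useful for other tests built on pairwise differences. An extension to dependent data would require a variance bound that holds on average over the splits.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary material}\end{center}

Apart from elementary calculus and probability, the proofs use two textbook facts about a separable Hilbert space $H$.
\begin{itemize}
\item \emph{Continuity of translations.} If $F\in L^2(\R^d;H)$, then $F(\cdot+y)\to F$ in $L^2(\R^d;H)$ as $y\to0$.
\item \emph{Central limit theorem} (see e.g. Chapter 2 of \citealp{Bosq2000}). If $S_1,S_2,\ldots$ are i.i.d. centered elements of $H$ with $\E\|S_1\|^2<\infty$, then $n^{-1/2}\sum_{i=1}^nS_i$ converges in distribution to a centered Gaussian element $N$ with the covariance operator of $S_1$. In particular, $\E\|N\|^2=\E\|S_1\|^2$.
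\end{itemize}

\section{Notation and technical lemmas}

We write $\|V\|_2=(\E\|V\|^2)^{1/2}$, and $o_{\Pb}(a_n)$ means $a_no_{\Pb}(1)$. Constants $C$ do not depend on $h$ or $x$. Since $K$ is even, $(K_h*F)(x)=\int K(u)F(x+hu)du$. For a square integrable random element $V$ of a separable Hilbert space, define
$$A_hV=\E[K_h(X-X')V'|X]=(K_h*(fv))(X),\qquad\text{where } v(x)=\E[V|X=x].$$
In particular, $A_h1=(K_h*f)(X)$ and $A_hY=(K_h*(fm))(X)$. The first lemma gives the limit of $A_hV$ for any $V$, and the second gives the rate in these two cases.

\begin{lemma}\label{Lm1}
Under (A1) and (T5), $A_hV\to f(X)\E[V|X]$ in $L^2$ as $h\to0$. Moreover, if $\|V\|\le1$, then $\|A_hV\|\le\|f\|_\infty\int|K|$.
\end{lemma}

\begin{proof}[\bfseries\textup{Proof of Lemma \ref{Lm1}}]
The function $F=fv$ satisfies $\int\|F\|^2\le\|f\|_\infty\E\|V\|^2<\infty$. Since $\int K=1$, Minkowski's inequality and the continuity of translations give
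$$\|A_hV-F(X)\|_2\le\|f\|_\infty^{1/2}\int|K(u)|\,\|F(\cdot+hu)-F\|_{L^2(\R^d)}\,du\to0.$$
If $\|V\|\le1$, then $\|F\|\le\|f\|_\infty$ almost everywhere, which gives the bound.
\end{proof}

\begin{lemma}\label{Lm2}
Let $\Delta_\nu=(k_\nu/\nu!)\sum_{l=1}^d\partial_l^\nu$ and $F\in\{f,fm\}$. Under the assumptions of Section \ref{Sec3.1},
$$h^{-\nu}(K_h*F-F)\to\Delta_\nu F\qquad\text{pointwise on $\Omega$ and in $L^2(\Pb_X)$.}$$
\end{lemma}

\begin{proof}[\bfseries\textup{Proof of Lemma \ref{Lm2}}]
If $\Gamma\neq\emptyset$, (T4) and (T5) give $f\le C\dist(\cdot,\Gamma)^\nu$. Hence $f$ vanishes on $\Gamma$, and $X\in\Omega$ a.s. Fix $x\in\Omega$ and let $Q=x+[-h,h]^d$. By (A1), $K$ integrates to zero against every monomial of degree $1,\ldots,\nu$, except the pure powers $(u^l)^\nu$, which give $k_\nu$. Therefore, when $Q\subset\Omega$, Taylor's formula with integral remainder yields
\begin{equation}\label{Lm2.1}\tag{Lm2.1}
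h^{-\nu}(K_h*F-F)(x)=\int K(u)\int_0^1\frac{(1-t)^{\nu-1}}{(\nu-1)!}\,D^\nu F(x+thu)(u,\ldots,u)\,dt\,du.
\end{equation}
This applies for all small $h$. As $D^\nu F$ is continuous, the right hand side tends to $\Delta_\nu F(x)$.

By dominated convergence, it remains to bound $h^{-\nu}\|(K_h*F-F)(x)\|$ by a fixed function in $L^2(\Pb_X)$ whenever $\sqrt d\,h\le\min\{1,h_1,h_3\}$. There are two cases.
\begin{itemize}
\item Suppose that $Q\subset\Omega$. For $a\in\{f,m\}$ and $0\le j\le\nu$, the mean value inequality gives
$$\sup_Q\|D^ja\|\le\|D^ja(x)\|+\sup_Q\|D^{j+1}a\|.$$
Iterating, each left hand side is at most $R(x)$, where $R=1+f+\|m\|+R_f+R_m$. By Leibniz's rule, $\sup_Q\|D^\nu F\|\le2^\nu R(x)^2$, so (\ref{Lm2.1}) gives the bound $CR(x)^2$.
\item Suppose that $Q\not\subset\Omega$. Being connected, $Q$ meets $\Gamma$. Hence $\dist(x,\Gamma)\le h_3$, and every point of $Q$ is within $2\sqrt d\,h$ of $\Gamma$. It follows that $f\le Ch^\nu$ and $\|m\|\le R_\Gamma(x)$ on $Q$. Since $\|(K_h*F-F)(x)\|\le C\sup_Q\|F\|$, we obtain the bound $C(1+R_\Gamma(x))$.
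\end{itemize}
Both bounds belong to $L^2(\Pb_X)$ by (T1), (T2), (T4) and (T5).
\end{proof}

\section{Proofs of Theorems 1 and 2}

Let $\xi_i=(Z_i,\mathcal{E}_i)$ and $\theta_n=\E[\psi_{12}]$, and let $S_i$ be the variable (\ref{3.3}) evaluated at $\xi_i$. We first collect what is needed about the kernel (\ref{2.2}).

\begin{prop}\label{Pr1}
Let model (\ref{3.1}) satisfy the assumptions of Section \ref{Sec3.1}. Then:
\begin{enumerate}
\item[(1)] $\theta_n=\theta+O(h^\nu)$, and $h^{-\nu}L\to-B$ on $\Omega$. Under $\mathcal{H}_0$, $\|\theta_n\|^2=\mu_{Bn}$ and $h^{-\nu}\theta_n\to-\beta$.
\item[(2)] The kernel satisfies
\begin{equation}\label{Sm.1}\tag{Sm.1}
\|\psi_{12}\|_2^2=o(n)\qquad\text{and}\qquad 2\big(\E[\psi_{12}|\xi_1]-\theta_n\big)\to S_1\ \text{ in }L^2.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}[\bfseries\textup{Proof of Proposition \ref{Pr1}}]
By symmetry in the two observations, and because $\E[\mathcal{E}|Z]=0$,
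$$\theta_n=\E[\phi\otimes(YA_h1-A_hY)]\qquad\text{and}\qquad\theta=\E[\phi\otimes(Yf(X)-(fm)(X))].$$
Recall that $\|\phi\|\le1$. By the Cauchy--Schwarz inequality, Lemma \ref{Lm1} gives $\theta_n\to\theta$, and Lemma \ref{Lm2} gives the rate $O(h^\nu)$. Next,
$$L=m\,(K_h*f-f)-(K_h*(fm)-fm)\qquad\text{and}\qquad B=\Delta_\nu(fm)-m\Delta_\nu f,$$
the latter by Leibniz's rule. Lemma \ref{Lm2} thus shows that $h^{-\nu}L\to-B$ on $\Omega$ and in $L^1(\Pb_X)$. Under $\mathcal{H}_0$, conditioning on $Z$ gives $\theta_n=\E[\phi\otimes L(X)]$, and (1) follows.

For (2), note that $\|\psi_{12}\|\le|K_h(X_1-X_2)|(\|Y_1\|+\|Y_2\|)$. Hence, by (A2),
$$\|\psi_{12}\|_2^2\le4\E\big[K_h(X_1-X_2)^2\|Y_1\|^2\big]\le4h^{-d}\|f\|_\infty\|Y\|_2^2\int K^2=o(n).$$
Expanding the tensor product in (\ref{2.2}) and dropping the subscript $1$ on the right,
$$2\E[\psi_{12}|\xi_1]=(\phi A_h1-A_h\phi)\otimes Y-\phi\otimes A_hY+A_h(\phi\otimes Y).$$
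The last two terms converge in $L^2$ by Lemma \ref{Lm1}. So does the first, by dominated convergence, since the factor $\phi A_h1-A_h\phi$ is uniformly bounded and converges in probability. The limit is
$$f(X)\big\{(\phi-b)\otimes Y-\phi\otimes m(X)+\E[\phi\otimes Y|X]\big\}=S+2\theta,$$
because $\E[\phi\otimes Y|X]=b\otimes m(X)+\E[\phi\otimes\tilde g(Z)|X]$. Subtracting $2\theta_n\to2\theta$ proves (\ref{Sm.1}).
\end{proof}

The next proposition is the central step. It uses nothing about the kernel other than (\ref{Sm.1}).

\begin{prop}\label{Pr2}
Let $\xi_1,\xi_2,\ldots$ be i.i.d. Let $\psi_{ik}=\psi_n(\xi_i,\xi_k)$ be any symmetric kernels with values in a separable Hilbert space and mean $\theta_n$, and suppose that (\ref{Sm.1}) holds for some $S_i=S(\xi_i)$. Then, with $N_n=n^{-1/2}\sum_{i=1}^nS_i$, the statistic (\ref{2.1}) satisfies
\begin{equation}\label{Sm.2}\tag{Sm.2}
nU_n=\|\sqrt n\,\theta_n+N_n\|^2-\E\|S_1\|^2+o_{\Pb}(1+\sqrt n\|\theta_n\|).
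\end{equation}
\end{prop}

\begin{proof}[\bfseries\textup{Proof of Proposition \ref{Pr2}}]
By (\ref{Sm.1}), $S_1$ is centered and square integrable. Fix a split $(I,J)$, let $p=|I|$, and let $G_I$ be the mean of $\theta_n+S_i$ over $i\in I$. Then $T_I-G_I$ is the mean, over the pairs in $I$, of the centered kernel
$$r_{ik}=\psi_{ik}-\theta_n-\tfrac12(S_i+S_k),$$
for which (\ref{Sm.1}) gives $\|r_{12}\|_2^2=o(n)$ and $\|\E[r_{12}|\xi_1]\|_2\to0$. By independence, $\E\langle r_{12},r_{34}\rangle=0$ and $\E\langle r_{12},r_{13}\rangle=\|\E[r_{12}|\xi_1]\|_2^2$. Each pair shares exactly one index with $2(p-2)$ other pairs, so
$$\|T_I-G_I\|_2^2=\binom p2^{-1}\Big(2(p-2)\|\E[r_{12}|\xi_1]\|_2^2+\|r_{12}\|_2^2\Big)=o(1/n).$$
Moreover, $\|G_I\|_2\le\|\theta_n\|+O(n^{-1/2})$, and therefore $\|T_I\|_2\le\|\theta_n\|+O(n^{-1/2})$. The same estimates hold for $J$. By the Cauchy--Schwarz inequality,
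\begin{align*}
n\,\E\big|\langle T_I,T_J\rangle-\langle G_I,G_J\rangle\big|&\le n\|T_I-G_I\|_2\|T_J\|_2+n\|G_I\|_2\|T_J-G_J\|_2\\
&=o(1+\sqrt n\|\theta_n\|).
\end{align*}
This bound is the same for every split, so by the triangle inequality it survives averaging over the splits. By (\ref{2.3}), the average of $n\langle T_I,T_J\rangle$ is $nU_n$. By the same relabelling argument, the average of $n\langle G_I,G_J\rangle$ is
$$\frac1{n-1}\sum_{i\neq j}\langle\theta_n+S_i,\theta_n+S_j\rangle=\|\sqrt n\,\theta_n+N_n\|^2-\frac1{n-1}\Big(\sum_{i=1}^n\|S_i\|^2-\|N_n\|^2\Big).$$
The subtracted term is the sample variance of the $S_i$. It tends to $\E\|S_1\|^2$ in probability, by the law of large numbers and because $\|N_n\|_2=\|S_1\|_2$.
\end{proof}

\begin{proof}[\bfseries\textup{Proof of Theorem \ref{Th1}}]
Propositions \ref{Pr1} and \ref{Pr2} give (\ref{Sm.2}). Since $N_n=O_{\Pb}(1)$, expanding the square shows that
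\begin{equation}\label{Th1.1}\tag{Th1.1}
\sqrt n\,(U_n-\|\theta_n\|^2)=2\langle\theta_n,N_n\rangle+o_{\Pb}(\|\theta_n\|)+O_{\Pb}(n^{-1/2}).
\end{equation}
Part (1) follows, because $\theta_n=\theta+O(h^\nu)$ and $\|\theta\|^2=\KCMD(f(X)(Y-m(X))|Z)$.

Now assume $\mathcal{H}_0$. Then $S=(\phi-b)\otimes f(X)\mathcal{E}$, so $N_n\cd N_{\HS}$ and $\E\|S\|^2=\E\|N_{\HS}\|^2$. Also, $h^{-\nu}\theta_n\to-\beta$ and $\mu_{Bn}=\|\theta_n\|^2=O(h^{2\nu})$. If $nh^{2\nu}\to\infty$, dividing (\ref{Th1.1}) by $h^\nu$ gives
$$\frac{\sqrt n}{h^\nu}(U_n-\mu_{Bn})=-2\langle\beta,N_n\rangle+o_{\Pb}(1)\cd N\big(0,4\Var\langle\beta,S\rangle\big).$$
By the reproducing property, $\langle\beta,S\rangle$ is the conditional expectation in the definition of $\sigma_B^2$. The limit of $h^{-\nu}L$ was found in Proposition \ref{Pr1}, so (2) holds.

If $nh^{2\nu}\to M$, then $\sqrt n\,\theta_n\to-\sqrt M\beta$, and (\ref{Sm.2}) gives $nU_n\cd\|N_{\HS}-\sqrt M\beta\|^2-\E\|N_{\HS}\|^2$. This is (3), since $N_{\HS}$ and $-N_{\HS}$ have the same law.
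\end{proof}

\begin{proof}[\bfseries\textup{Proof of Corollary \ref{Cor1}}]
By (\ref{2.1}), $\E[U_n]=\|\theta_n\|^2$, so both limits follow from (\ref{Th1.1}) and $\theta_n\to\theta$. That $\theta\neq0$ is the known characterization property of the KCMD \citep{Lai2021}, and we recall the argument. For $y\in\mathcal{Y}$, the signed measure $f(x)\langle\tilde g(z),y\rangle\,d\Pb_Z(z)$ has total mass zero. If $\theta=0$, it also integrates $c(z,\cdot)$ to zero, so its positive and negative parts coincide by (A3) and the measure vanishes. Letting $y$ range over a countable dense set, and using $f(X)>0$ a.s., we obtain $\tilde g(Z)=0$ a.s., contrary to $\mathcal{H}_1$.
\end{proof}

\begin{proof}[\bfseries\textup{Proof of Theorem \ref{Th2}}]
Write $\psi_{ik}=\psi_{ik}^{(0)}+n^{-\gamma}\psi_{ik}^{(1)}$, where the two kernels are built from the responses $m(X)+\mathcal{E}$ and $\tilde g(Z)$, respectively. Proposition \ref{Pr1} applies to each of them. Since $n^{-\gamma}\to0$, condition (\ref{Sm.1}) holds for $\psi_{ik}$ with the null variable $S=(\phi-b)\otimes f(X)\mathcal{E}$. Hence (\ref{Sm.2}) and (\ref{Th1.1}) hold with $N_n\cd N_{\HS}$ and
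$$\theta_n=\theta_n^{(0)}+n^{-\gamma}\theta_n^{(1)},\qquad\|\theta_n^{(0)}\|^2=\mu_{Bn},\qquad h^{-\nu}\theta_n^{(0)}\to-\beta,\qquad\theta_n^{(1)}\to\theta,$$
where $\theta\neq0$ by Corollary \ref{Cor1}.

Suppose that $nh^{2\nu}\to\infty$, and put $t_n=1/(n^\gamma h^\nu)$. Dividing (\ref{Th1.1}) by $h^\nu$ and expanding $\|\theta_n\|^2$, we obtain
$$\tilde U_n=n^{1/2-\gamma}\big(\mu_1+t_n\|\theta\|^2+o(1+t_n)\big)-2\langle\beta,N_n\rangle+o_{\Pb}(1)+O_{\Pb}(t_n).$$
If $\gamma\ge1/2$, then $t_n\to0$ and the Gaussian limit follows. If $\gamma<1/2$, the last three terms are $n^{1/2-\gamma}o_{\Pb}(1+t_n)$, and the other two claims in (1) are the cases $t_n\to\infty$ and $t_n\to\tilde M^{-1/2}$.

Suppose that $nh^{2\nu}\to M$. If $\gamma\ge1/2$, then $\sqrt n\,\theta_n\to\ind{\gamma=1/2}\theta-\sqrt M\beta$, and the limit follows from (\ref{Sm.2}) and the symmetry of $N_{\HS}$. If $\gamma<1/2$, then $\sqrt n\|\theta_n\|\to\infty$, and (\ref{Sm.2}) gives $nU_n=n\|\theta_n\|^2(1+o_{\Pb}(1))\cp\infty$.
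\end{proof}

\end{document}
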